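\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs,enumerate}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Threshold for the Oracle Property in Time-varying Nonparametric Regression with Locally Stationary Regressors and Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a nonparametric regression model with a time-varying regression function, $d$ locally stationary regressors and Gaussian time-varying autoregressive errors, we determine exactly when all inference on the error structure can be carried out as if the errors had been observed. Let the regression function have H\"older smoothness $s$ and the error coefficients have smoothness $\beta>1$, and put
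\[
s^*=\frac{d+1}{4}+\min\Big\{\frac18,\ \frac{d+1}{16\beta+4}\Big\}.
\]
For $s>s^*$ we construct from the data a series whose law is within a vanishing total variation distance of the law of the errors. Every estimator, test, confidence band and model selector applied to this series has its oracle distribution. For $s\le s^*$ no such series exists. For $s<s^*$ there is a decision problem about a single autoregressive coefficient function whose best guaranteed success probability tends to one with the errors and to zero with the data. With twice differentiable functions, the data are as informative as the errors if and only if $d\le6$. The results also cover time-varying ARMA errors.
\end{abstract}

\section{Introduction}

In regression for economic and financial series the errors are seldom independent. Their dynamics are needed for forecasting, for standard errors and for more efficient estimation of the regression function \cite{xiao,liu}. Since the errors are not observed, these dynamics are usually estimated from residuals. The standard justification is an \emph{oracle property}: the estimator has the same limit distribution as it would have with the true errors. For stationary errors around a smooth trend, results of this kind are given in \cite{truong,hall,qiu,shao}.

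When the series are only locally stationary \cite{dahlhaus,vogt}, a natural model is
\begin{equation}\label{model}
Y_t=g(t/T,X_t)+e_t,\qquad e_t-\sum_{i=1}^p\phi_i(t/T)e_{t-i}=\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
with $d$-dimensional regressors $X_t$ and time-varying autoregressive (tvAR) errors. Li and Li \cite{lili} studied \eqref{model} with $d=1$. They stated an oracle property for the local linear estimator of $\phi_i(u)$, and the consistency of a penalized selector of the error structure. Their bandwidth condition (C9) requires both $h=o(T^{-1/5})$ and $T^{-2/5}h^{-2}\log T\to0$. These cannot hold together, so even that case needs a new argument.

All these results treat one procedure at a time and give sufficient conditions only. The question behind them is whether the unknown function $g$ costs any information about the error structure. To make it precise, write $X$, $Y$ and $e$ for the series of length $T$ and define
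\begin{equation}\label{deficiency}
\Delta_T=\inf_{\tilde e}\ \sup\ \TV\big\{(X,\tilde e),(X,e)\big\}.
\end{equation}
Here $\TV$ is the total variation distance between laws. The infimum is over all series $\tilde e$ computed from $(X,Y)$ and independent random numbers, and the supremum is over $g$ and the law of the errors. Thus $\Delta_T$ is a Le Cam deficiency. If $\Delta_T\to0$, all procedures have the oracle property at once.

In this paper we answer the question for Gaussian errors. Let $g$ have smoothness $s$ and the error coefficients have smoothness $\beta>1$. We prove, for every $d\ge0$, that
\begin{equation}\label{threshold}
\Delta_T\to0\quad\Longleftrightarrow\quad s>s^*=\frac{d+1}{4}+\min\Big\{\frac18,\ \frac{d+1}{16\beta+4}\Big\},
\end{equation}
and that $\Delta_T\to1$ when $s<s^*$.

The threshold differs from the one suggested by the literature on variance estimation. There the effect of an unknown mean on convergence rates is well studied, and smoothness above a quarter of the dimension is enough \cite{wang,cai,shen}. The second term in \eqref{threshold} has the following explanation. Fitting $g$ at resolution $h$ leaves a bias of order $h^{2s}$ in the autocovariances, and this must be $o(T^{-1/2})$. The fit also uses up a fraction $\kappa=1/(Th^{d+1})$ of the information. A problem with one parameter tolerates any $\kappa\to0$, but a problem with $k$ parameters needs $\kappa\sqrt k\to0$. The relevant number is $k=\min\{T^{1/(2\beta+1)},1/h\}$. The first entry is the effective dimension of the coefficient functions, and the second is the number of periods over which the bias can vary freely. The two requirements are compatible exactly when $s>s^*$.

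The closest earlier result is due to Carter \cite{carter}. For $d=0$ and independent errors with a varying variance, he proved an asymptotic equivalence under $s>3/4$ and $\beta>\max\{1,s/(2s-1)\}$. His theorem also covers inference on $g$, which ours does not. For inference on the errors, \eqref{threshold} replaces $3/4$ by $5/18$ when $\beta=2$, and it allows dependence and regressors. Directly observed Gaussian series with mean zero are compared with white noise in \cite{gnz} and, in the locally stationary case, in \cite{bmr}. Like \cite{bmr}, we pass through a normal approximation of many quadratic forms in total variation.

Several other ideas are borrowed. Multiplying residuals from two separate fits is the double cross-fitting of Newey and Robins \cite{newey}. That a model with $k$ parameters tolerates the loss of a fraction $o(k^{-1/2})$ of the sample is known from work on the information in additional observations \cite{low,axelrod}. Our normal approximation rests on an inequality of Ledoux, Nourdin and Peccati \cite{lnp}. The main new ingredients are the use of a different resolution for $g$ at each time scale of the error structure, and the matching lower bound.

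Section \ref{sec:proc} fixes the notation and describes the procedure. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:num} evaluates the threshold in some examples, and Section \ref{sec:conc} concludes.

\section{Notations and reconstruction procedure}\label{sec:proc}

The regressors take values in $[0,1]^d$, and $d=0$ means that $g$ is a pure trend. Put $D=d+1$ and $z_t=(t/T,X_t)$. The H\"older norm $\|f\|_{C^s}$ bounds the derivatives of $f$ up to order $\lceil s\rceil-1$, together with the H\"older constant of exponent $s-\lceil s\rceil+1$ of the highest ones. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

Fix a small $\delta>0$, and let $\ell=\lceil\log^2T\rceil$ and $\cT=\{1-\ell,\dots,T+\ell\}$. Let $K=2^J$ and $k_*=2^{J_*}$ be the smallest powers of two with
\[
K\ge T^{1/(2\beta)+\delta},\qquad k_*\ge T^{1/(2\beta+1)}.
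\]
For $0\le j\le J$ set
\begin{equation}\label{tuning}
k_j=\min(2^j,k_*),\qquad \kappa_j=T^{-\delta}k_j^{-1/2},\qquad h_j=1/\lceil(T\kappa_j)^{1/D}\rceil .
\end{equation}

We use a discrete version of the basis of \cite{alpert}. Halving $\cT$ repeatedly, as evenly as possible, gives $2^j$ intervals of generation $j$. Let $\mathcal V_j$ be the space of sequences on $\cT$ that are polynomials of degree less than $\lceil\beta\rceil$ on each of these intervals, and let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. Choose an orthonormal basis $\{\psi_\nu\}$ of $\mathcal V_J$ as follows. The elements of level $0$ span $\mathcal V_0$. The elements of level $j\ge1$ span $\mathcal V_j\ominus\mathcal V_{j-1}$; each is supported on one interval of generation $j-1$ and sums to zero. Each interval carries $\lceil\beta\rceil$ such elements. Equivalence of norms on polynomials and Taylor's theorem give
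\begin{equation}\label{basis}
\sum_{\nu\text{ of level }j}\psi_\nu(t)^2\le \frac{C2^j}{T},\qquad
\max_{t\in\cT}\big|f(t/T)-\{\Pi_jf(\cdot/T)\}(t)\big|\le C2^{-j\beta}\|f\|_{C^\beta}.
\end{equation}
Our statistics are indexed by pairs $(\nu,l)$ with $0\le l\le\ell$. Coordinates of level at most $J_*$ are called coarse and the others fine. The corresponding blocks of vectors and matrices carry the subscripts $0$ and $1$.

\emph{Step 1. The residual statistics.} Cut $\{1,\dots,T\}$ into consecutive blocks of $2\ell$ times, and colour the blocks cyclically by the integers modulo $7$. Let $a(t)$ be the colour of $t$. Divide $[0,1]^D$ into cubes of side $h_j$. On each cube, let $\hat g_{j,a}$ be the least squares polynomial of total degree at most $d$ fitted to the pairs $(z_t,Y_t)$ of colour $a$ in that cube. Take it to be zero if the fit is not unique. For $\nu$ of level $j$, define
\begin{gather*}
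\hat S_{\nu l}(Y)=\sum_{t=1}^{T-\ell}\psi_\nu(t)\,\hat e'_{j,t}\,\hat e''_{j,t,l},\\
\hat e'_{j,t}=Y_t-\hat g_{j,a(t)+3}(z_t),\qquad \hat e''_{j,t,l}=Y_{t+l}-\hat g_{j,a(t)+5}(z_{t+l}).
\end{gather*}
The pair $\{t,t+l\}$, the times of colour $a(t)+3$ and the times of colour $a(t)+5$ are at mutual distance greater than $2\ell$. Put $V=\hat S(Y)+T^{-1}\zeta$, where $\zeta$ is an independent standard normal vector.

\emph{Step 2. The variance correction.} Given $X$, the map $y\mapsto\hat S(y)$ is a known vector of quadratic forms. Put
\[
S_{\nu l}(y)=\sum_{t=1}^{T-\ell}\psi_\nu(t)y_ty_{t+l},\qquad R(y)=\hat S(y)-S(y).
\]
Let $\tilde\Sigma$ be the symmetric $T\times T$ matrix with $\tilde\Sigma_{t,t+l}=\sum_{\nu\text{ coarse}}V_{\nu l}\psi_\nu(t)$ for $0\le l\le\ell$ and zeros outside this band. Let $\tilde\Gamma$ and $\tilde H$ be the covariance matrices of $S(y)$ and $R(y)$ when $y\sim\cN(0,\tilde\Sigma)$. Write $\tilde\Gamma_{1|0}=\tilde\Gamma_{11}-\tilde\Gamma_{10}\tilde\Gamma_{00}^{-1}\tilde\Gamma_{01}$ and $\lambda=T^{-\delta/2}k_*^{-1/2}$. Draw $\zeta'\sim\cN(0,\lambda\tilde\Gamma_{1|0}-\tilde H_{11})$ and set
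\[
V_0^*=V_0,\qquad V_1^*=(1+\lambda)^{-1/2}(V_1+\zeta').
\]
If $\tilde\Sigma$, $\tilde\Gamma$ or $\lambda\tilde\Gamma_{1|0}-\tilde H_{11}$ is not positive definite, set $V^*=V$.

\emph{Step 3. The reconstructed errors.} For $y\in\mathbb R^{\cT}$ let $S^\circ_{\nu l}(y)=\sum\psi_\nu(t)y_ty_{t+l}$, the sum being over all $t$ with $t,t+l\in\cT$. Draw $y$ from the density proportional to
\begin{equation}\label{kernel}
\exp\Big\{-\frac12\|y\|^2-\frac{T^2}{2}\|V^*-S^\circ(y)\|^2\Big\},
\end{equation}
and return $\tilde e=(y_1,\dots,y_T)$.

The procedure uses only $d$, $\beta$ and $\delta$. It needs neither the order of the autoregression nor the law of the regressors. The series $\tilde e$ imitates the law of $e$; it is not an estimate of the realized path.

\section{Main results}\label{sec:main}

Fix $s>0$, $\beta>1$, $L\ge4$ and $\varrho\in[1/2,1)$. All processes and functions may depend on $T$. We use the following conditions.
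\begin{enumerate}[(C1)]
\item For each $u\in[0,1]$ there is a strictly stationary process $\{X_t(u)\}$ with values in $[0,1]^d$ such that $\|X_t-X_t(u)\|\le(|t/T-u|+1/T)U_t(u)$, where $U_t(u)\ge0$ and $E\,U_t(u)^{1/3}\le L$.
\item For all $t$ and $m\ge1$, the joint law of $(X_i)_{i\le t}$ and $(X_i)_{i\ge t+m}$ is within total variation distance $L\varrho^m$ of the product of its two marginals.
\item Each $X_t$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
\item $\|g\|_{C^s([0,1]^D)}\le L$.
\item $\{e_t\}_{t\in\mathbb Z}$ is a centred Gaussian process independent of $X$. Its covariance operator satisfies $L^{-1}I\le\Sigma\le LI$. The inverse $\Omega=\Sigma^{-1}$ has entries $\Omega_{t,t+l}=\omega_l(t/T)$ with $\|\omega_l\|_{C^\beta(\mathbb R)}\le L\varrho^l$ for $l\ge0$.
\end{enumerate}
In \eqref{deficiency} the regressors follow any law satisfying (C1)--(C3), and the supremum is over (C4) and (C5).

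\begin{remark}
(C1) is local stationarity in the sense of \cite{vogt}, and (C2) is geometric absolute regularity. Conditions (C1)--(C3) are empty when $d=0$.
\end{remark}

\begin{remark}\label{rem:arma}
For suitable $L$ and $\varrho$ and large $T$, (C5) covers Gaussian tvAR and tvARMA errors. Write such a process as $Ae=B\epsilon$, with $\epsilon$ standard white noise and $A,B$ lower triangular band matrices. Suppose that the coefficients have bounded $C^\beta(\mathbb R)$ norms, that the leading coefficients are bounded away from zero, and that the roots of both local polynomials stay uniformly outside the unit circle. Then $A^{-1}$ and $B^{-1}$ are bounded uniformly in large $T$, by the exponential stability of slowly varying recursions \cite{mpr}. Now $\Omega=A^\top(BB^\top)^{-1}A$, and Lemma \ref{lem:inverse} applied to $BB^\top$ shows that its diagonals have the required form.
\end{remark}

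Throughout, $T$ is large and $\delta$ is sufficiently small in terms of $d,s,\beta$. The positive constants $c,C$ depend only on $d,s,\beta,L,\varrho,\delta$. We write $x\lesssim y$ for $x\le C(\log T)^Cy$. A quantity is \emph{negligible} if it is at most $CT^{-c}$, and it is $O(T^{-\infty})$ if it is smaller than every power of $1/T$. We write $\approx$ between random vectors or laws whose total variation distance is negligible. Since $\beta>1$, the ratio $K^2/T$ is negligible.

Two facts about Gaussian vectors are used repeatedly. If $\Lambda\ge cI$, Pinsker's inequality gives
\begin{equation}\label{gausstv}
\TV\{\cN(m,\Lambda),\cN(m',\Lambda')\}\le C\big(\|m-m'\|+\|\Lambda-\Lambda'\|_F\big).
\end{equation}
If $y\sim\cN(0,\Lambda)$ and $A$ is symmetric, then
\begin{equation}\label{quadvar}
\Var(y^\top Ay)=2\tr(A\Lambda A\Lambda),
\end{equation}
and this is increasing in $\Lambda$ for the positive semidefinite order.

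\subsection{Asymptotic results on the residual statistics}

In this subsection and the next we assume $s\le D$. This loses nothing, because the H\"older classes are nested and $s^*<D$. Four lemmas prepare the normal approximation of $V$. The first uses the conjugation argument of \cite{ct}.

\begin{lemma}\label{lem:inverse}
Let $M$ be a symmetric matrix indexed by $\mathbb Z$ with $L^{-1}I\le M\le LI$ and $M_{t,t+l}=m_l(t/T)$, where $\|m_l\|_{C^\beta}\le L\varrho^l$ for $l\ge0$. Then $(M^{-1})_{t,t+l}=\bar m_l(t/T)$ with $\|\bar m_l\|_{C^\beta}\le Ce^{-cl}$. In particular, under (C5) the diagonals of $\Sigma$ have this form.
\end{lemma}

\begin{proof}
Let $M(u)$ be the symmetric matrix with $M(u)_{i,i+l}=m_l(u+i/T)$. Then $M(t/T)$ is a translate of $M$, and $\|M(u)-M(u')\|\le C|u-u'|$. Hence $M(u)\ge(2L)^{-1}I$ for all $u$, and we may take $\bar m_l(u)=\{M(u)^{-1}\}_{0,l}$.

Fix $l$ and let $W=\diag(e^{c\min(|i|,l)})_{i\in\mathbb Z}$. Summing over diagonals shows that, for small $c$,
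\[
\|W^{-1}M(u)W-M(u)\|\le2L\sum_{m\ge1}\varrho^m(e^{cm}-1)\le(4L)^{-1}.
\]
It also shows that $u\mapsto W^{-1}M(u)W$ has $C^\beta$ norm at most $C$ as an operator-valued map. The inverse of this operator has norm at most $4L$, so it too has $C^\beta$ norm at most $C$. Its $(0,l)$ entry is $e^{cl}\bar m_l(u)$.
\end{proof}

Write $\hat g_{j,a}(z)=\sum_tw_{j,a}(z,t)Y_t$ and $r_{j,a}(z)=g(z)-\sum_tw_{j,a}(z,t)g(z_t)$. The weight $w_{j,a}(z,t)$ vanishes unless $t$ has colour $a$ and $z_t$ lies in the cube of $z$.

\begin{lemma}\label{lem:design}
Under (C2)--(C4) there are events $\cA_a$ of probability $1-O(T^{-\infty})$, each depending only on the regressors of colour $a$, on which the following hold for all $j\le J$.
\begin{enumerate}[(i)]
\item Every cube of side $h_j$ contains at most $C/\kappa_j$ points of colour $a$, and $|w_{j,a}|\le C\kappa_j$.
\item $|r_{j,a}|\le Ch_j^s$, and for $z,z'$ in the same cube,
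\[
|r_{j,a}(z)-r_{j,a}(z')|\le Ch_j^s(\|z-z'\|/h_j)^{\min(s,1)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (C2) and induction, the joint law of stretches of the regressor series that are separated by gaps of length $2\ell$ is within $TL\varrho^{2\ell}=O(T^{-\infty})$ of the product of their laws.

Let $Q$ be a cube of side $h$ with $Th^D\ge T^c$, and let $f$ vanish outside $Q$ with $|f|\le1$. The sums of $f(z_t)$ over the blocks of one colour are bounded by $2\ell$. By (C3), their variances add up to at most $C\ell Th^D$. Bernstein's inequality gives
\begin{equation}\label{bernstein}
P\Big(\Big|\sum_{a(t)=a}\{f(z_t)-Ef(z_t)\}\Big|>Th^D/\log T\Big)=O(T^{-\infty}).
\end{equation}

Take $h=h_j$, so that $Th^D\asymp1/\kappa_j\ge T^\delta$. Rescale $Q$ to the unit cube, and let $v$ be the vector of monomials of degree at most $d$. By (C3) and a Riemann sum in time, the expected Gram matrix of $v$ over the points of colour $a$ in $Q$ is at least
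\[
L^{-1}h^d\Big\{\frac{Th}{7}\int_{[0,1]^D}vv^\top-C\ell I\Big\}\ge cTh^DI.
\]
Let $\cA_a$ be the event that, for all $j$ and all cubes, the Gram matrix is at least $(c/\kappa_j)I$ and the number of points is at most $C/\kappa_j$. With suitable constants, \eqref{bernstein} and a union bound give the stated probability. Part (i) follows from the formula for the least squares weights.

The fit reproduces the Taylor polynomial of $g$ on the cube, whose degree is $\lceil s\rceil-1\le d$. So $r_{j,a}$ is the Taylor remainder minus the fit to that remainder. The remainder satisfies (ii). The fit is a polynomial with coefficients $O(h_j^s)$ in the rescaled coordinates, so it satisfies (ii) as well.
\end{proof}

Put $\cA=\bigcap_a\cA_a$. For given $j$ and $l$, write
\[
\hat e'_{j,t}=e_t-(W'e)_t+r'_t,\qquad \hat e''_{j,t,l}=e_{t+l}-(W''e)_t+r''_t,
\]
where $W',W''$ are the matrices of weights, $r'_t=r_{j,a(t)+3}(z_t)$ and $r''_t=r_{j,a(t)+5}(z_{t+l})$. On $\cA$ the absolute row and column sums of $W'$ and $W''$ are bounded, and their rows have squared norm at most $C\kappa_j$. Hence, for $W\in\{W',W''\}$ and every vector $f$,
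\begin{equation}\label{weights}
\|W\|\le C,\qquad \|\diag(f)W\|_F^2\le C\kappa_j\|f\|^2.
\end{equation}
Expanding the products gives
\begin{equation}\label{decomp}
\hat S(Y)=S(e)+R(e)+Z+b,\qquad b_{\nu l}=\sum_{t=1}^{T-\ell}\psi_\nu(t)r'_tr''_t,
\end{equation}
where $Z$ collects the terms that are linear in $e$. By \eqref{tuning} and $k_*\le2T^{1/3}$,
\begin{equation}\label{hbound}
h_j^D\le T^{\delta-1}k_j^{1/2}\le CT^{\delta-5/6}.
\end{equation}
In particular $Kh_j^{4s}$ is negligible when $s\ge D/4$. The threshold $s^*$ enters through the next lemma.

\begin{lemma}\label{lem:bias}
Under (C1)--(C4) with $s>s^*$, the expectation $E(\|b\|^2 1_\cA)$ is negligible.
\end{lemma}

\begin{proof}
Fix $j$, $l$ and a colour $a$, and put $h=h_j$. For $\nu$ of level $j$, let $b_\nu$ be the part of $b_{\nu l}$ that comes from times of colour $a$. It is enough to bound $E(\sum_\nu b_\nu^21_\cA)$. Put $r'=r_{j,a+3}1_{\cA_{a+3}}$ and $r''=r_{j,a+5}1_{\cA_{a+5}}$. We redefine $b_\nu$ with these functions and drop the factor $1_\cA$. Then $\sum_\nu b_\nu^2\le CT$ by Bessel's inequality.

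The stretches with colours $\{a,a+1\}$ and those with colours $\{a+3,a+4,a+5\}$ alternate, with gaps of length $2\ell$. At a cost $O(T^{-\infty})$ we may take all these stretches to be independent. Condition on those of the second kind, so that $r'$ and $r''$ are fixed functions. The terms $r'(z_t)r''(z_{t+l})$ are bounded by $Ch^{2s}$ and are independent between blocks. Therefore
\begin{equation}\label{biasvar}
\sum_\nu\Var(b_\nu)\le C\ell2^jh^{4s}.
\end{equation}

Let $m_t$ be the integral of $r'(z_t)r''(z_{t+l})$ with respect to the law of $(X_t,X_{t+l})$. The conditional mean of $b_\nu$ is $\bar b_\nu=\sum_{a(t)=a}\psi_\nu(t)m_t$. We claim that
\begin{equation}\label{biasmean}
\sum_\nu\bar b_\nu^2\le CTh^{4s}\min\{1,(2^jh)^{-1/2}\}+C2^jh^{4s}.
\end{equation}
If $2^jh\le1$, this is Bessel's inequality. Otherwise $j\ge1$, and we put $\eta=(2^jh)^{-1/4}$ and $n=T2^{-j}$. Call $\nu$ interior if its supporting interval, extended by $\ell$ to the right, lies in $\{1,\dots,T\}$ and within one time slab of the grid of cubes. At most $C/h$ indices are not interior. They contribute at most $Cnh^{4s}/h=CTh^{4s}\eta^4$.

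Let $\nu$ be interior, and let $u=t_0/T$ for some $t_0$ in its supporting interval. For $t$ in the extended interval put $z_t^u=(u,X_t(u))$. By (C1),
\[
\|X_t-X_t(u)\|\le Ch\eta^4U_t(u),\qquad \|z_t-z_t^u\|\le Ch\eta^4\{1+U_t(u)\}.
\]
If $z_t$ and $z_t^u$ lie in different cubes, then either $X_t$ is within $\eta h$ of a grid hyperplane or $C\eta^3U_t(u)\ge1$. Each of these events has probability at most $C\eta$, by (C3) and by Markov's inequality for $U_t(u)^{1/3}$. If the two points lie in the same cube, Lemma \ref{lem:design}(ii) and $s>1/4$ show that $r'$ and $r''$ change by at most $Ch^s\eta\{1+U_t(u)\}^{1/4}$ between them. It follows that
\[
|m_t-m|\le Ch^{2s}\eta,\qquad m=E\{r'(z_t^u)r''(z_{t+l}^u)\},
\]
for $t$ in the supporting interval. By stationarity $m$ does not depend on $t$.

The sequence $\psi_\nu$ sums to zero and has total variation at most $Cn^{-1/2}$. Summation by parts gives
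\[
\Big|\sum_{a(t)=a}\psi_\nu(t)\Big|=\Big|\sum_t\psi_\nu(t)\big(1_{\{a(t)=a\}}-\tfrac17\big)\Big|\le C\ell n^{-1/2}\le C.
\]
Hence $|\bar b_\nu|\le Ch^{2s}(n^{1/2}\eta+1)$. Summing the squares proves \eqref{biasmean}.

The right side of \eqref{biasvar} and the last term of \eqref{biasmean} are negligible by \eqref{hbound}. For the remaining term, \eqref{hbound} and $k_j=\min(2^j,k_*)$ give the two bounds
\[
Th^{4s}(2^jh)^{-1/2}\le T^\delta h^{4s-D-1/2},\qquad Th^{4s}\le T\big(T^{\delta-1}k_*^{1/2}\big)^{4s/D}.
\]
For small $\delta$, the first is negligible if $s>D/4+1/8$. The second is negligible if $4s/D>(4\beta+2)/(4\beta+1)$, that is, if $s>D/4+D/(16\beta+4)$. Since $s>s^*$, at least one of these holds.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\xi$ and $\zeta$ be independent standard normal vectors. Let $F_i=\xi^\top A_i\xi+a_i^\top\xi+c_i$ for $i\le q$, where the $A_i$ are symmetric and $q\lesssim K$. Suppose that $\Lambda=\Cov(F)$ satisfies $cI\le\Lambda\le CI$ and that $\|\sum_iA_i^2\|\lesssim K/T$. Then $F+T^{-1}\zeta\approx\cN(EF,\Lambda)$.
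\end{lemma}

\begin{proof}
We use Theorem 2.2 of \cite{lnp}. Let $G$ be a centred random vector with a smooth density. Let $\tau_G$ be a Stein kernel for $G$, so that $E\{G\varphi(G)\}=E\{\tau_G(G)\nabla\varphi(G)\}$ for smooth test functions $\varphi$. Put $\mathsf S^2=E\|\tau_G(G)-I\|_F^2$, and let $\mathsf I$ be the Fisher information of $G$ relative to $\cN(0,I)$. The theorem states that the relative entropy of $G$ with respect to $\cN(0,I)$ is at most $\frac12\mathsf S^2\log(1+\mathsf I/\mathsf S^2)$. This bound is increasing in both $\mathsf S$ and $\mathsf I$.

Gaussian integration by parts gives $E\{(F-EF)\varphi(F)\}=E\{\tau\nabla\varphi(F)\}$ with $\tau_{ij}=(A_i\xi+a_i)^\top(2A_j\xi+a_j)$. We have $E\tau=\Lambda$ and
\[
\Var(\tau_{ij})\le8\|A_iA_j\|_F^2+2\|A_ia_j\|^2+8\|A_ja_i\|^2.
\]
Since $\tr\Lambda=\sum_i(2\|A_i\|_F^2+\|a_i\|^2)$, summation yields
\[
E\|\tau-\Lambda\|_F^2\le10\Big\|\sum_iA_i^2\Big\|\tr\Lambda\lesssim K^2/T.
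\]

Let $\Lambda'=\Lambda+T^{-2}I$ and $G=\Lambda'^{-1/2}(F-EF+T^{-1}\zeta)$. The conditional expectation of $\Lambda'^{-1/2}(\tau+T^{-2}I)\Lambda'^{-1/2}$ given $G$ is a Stein kernel for $G$, so $\mathsf S^2\lesssim K^2/T$. The vector $G$ has identity covariance, and convolution does not increase Fisher information, so $\mathsf I\le T^2\tr\Lambda'\le T^3$. The relative entropy is therefore $\lesssim K^2/T$. Pinsker's inequality and \eqref{gausstv} finish the proof.
\end{proof}

Define $\mu=ES(e)$, $\Gamma=\Cov\{S(e)\}$ and $H=\Cov\{R(e)\mid X\}$. Neither $\mu$ nor $\Gamma$ depends on $X$ or $g$.

\begin{theorem}\label{thm:normal}
Assume (C1)--(C5) and $s>s^*$. Then $cI\le\Gamma\le CI$. On $\cA$ we have $\|H_{11}\|\lesssim\kappa_J$ and, conditionally on $X$,
\[
\TV\big\{V,\ \cN\big(\mu,\Gamma+\diag(0,H_{11})\big)\big\}\le C\|b\|+CT^{-c}.
\]
\end{theorem}

\begin{proof}
For a vector $v$ put $f_l=\sum_\nu v_{\nu l}\psi_\nu$. By \eqref{quadvar} and (C5),
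\[
v^\top\Gamma v\asymp\sum_l\sum_{t=1}^{T-\ell}f_l(t)^2.
\]
By \eqref{basis}, the other $3\ell$ points of $\cT$ carry at most a fraction $C\ell K/T$ of $\|f_l\|^2$. Hence $v^\top\Gamma v\asymp\|v\|^2$. From now on we condition on $X$ and work on $\cA$.

Each coordinate of $R(e)$ is a linear combination of products $e_ie_{i'}$ with $|i-i'|>2\ell$, and its coefficients are bounded by a power of $T$. For such a product and $l\le\ell$, Lemma \ref{lem:inverse} gives $Ee_ie_{i'}=O(T^{-\infty})$ and
\[
\Cov(e_ie_{i'},e_te_{t+l})=\Sigma_{it}\Sigma_{i',t+l}+\Sigma_{i,t+l}\Sigma_{i't}=O(T^{-\infty}).
\]
Also, $Z$ is centred and uncorrelated with every quadratic form in $e$. So \eqref{decomp} gives
\begin{equation}\label{moments}
E\hat S(Y)=\mu+b+O(T^{-\infty}),\qquad \Cov\{\hat S(Y)\}=\Gamma+H+\Cov(Z)+O(T^{-\infty}).
\end{equation}

Consider the coordinates with a given level $j$ and lag $l$. There are at most $C2^j$ of them. A linear combination with coefficients of unit norm replaces $\psi_\nu$ by a unit vector $f$. The corresponding combination of $R(e)$ is
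\[
\sum_tf(t)\big\{(W'e)_t(W''e)_t-e_t(W''e)_t-(W'e)_te_{t+l}\big\}.
\]
By \eqref{weights}, its matrix has squared Frobenius norm at most $C\kappa_j$. The corresponding combination of $Z$ has a coefficient vector of norm at most $Ch_j^s$. Thus the diagonal blocks of $H$ and $\Cov(Z)$ indexed by $(j,l)$ have operator norms at most $C\kappa_j$ and $Ch_j^{2s}$.

The operator norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, and the same holds for the Frobenius norm. Since $\kappa_j=\kappa_J$ for $j\ge J_*$, we obtain
\begin{gather*}
\|H_{11}\|\lesssim\kappa_J,\qquad \|H_{00}\|_F\lesssim\sum_{j\le J_*}2^{j/2}\kappa_j\lesssim T^{-\delta},\qquad \|\Cov(Z)\|_F^2\lesssim K\max_jh_j^{4s},\\
\|H_{01}\|_F^2\le\|H_{11}\|\tr H_{00}\lesssim\kappa_J\sum_{j\le J_*}2^j\kappa_j\lesssim T^{-2\delta}.
\end{gather*}
So $\Cov\{\hat S(Y)\}-\Gamma-\diag(0,H_{11})$ has negligible Frobenius norm.

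It remains to check the last hypothesis of Lemma \ref{lem:clt}. Write $(e_1,\dots,e_T)$ as a bounded linear image of a standard normal vector $\xi$. The quadratic part of $\hat S_{\nu l}(Y)$ is then $\xi^\top M_1^\top\diag(\psi_\nu)M_2\xi$, where $M_1$ and $M_2$ have bounded norms and depend only on $(j,l)$. For the symmetrized matrices $A_{\nu l}$, \eqref{basis} gives
\begin{equation}\label{sumsq}
\sum_{\nu\text{ of level }j}\|A_{\nu l}x\|^2\le C\sum_{i=1}^2\ \sum_{\nu\text{ of level }j}\|\diag(\psi_\nu)M_ix\|^2\le \frac{C2^j}{T}\|x\|^2.
\end{equation}
Hence $\|\sum_{\nu,l}A_{\nu l}^2\|\lesssim K/T$. The theorem follows from Lemma \ref{lem:clt}, \eqref{moments} and \eqref{gausstv}.
\end{proof}

The same computations give the usual oracle property for a single statistic, under a weaker condition on $s$ and without normality.

\begin{proposition}\label{prop:single}
Assume (C2)--(C4). Let $e$ be independent of $X$ and as in Remark \ref{rem:arma}, except that the standardized innovations are only i.i.d.\ with a finite fourth moment. If $f$ is a deterministic unit vector with at most $n$ nonzero entries and $l\le\ell$, then
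\[
\sum_{t=1}^{T-\ell}f(t)\big(\hat e'_{0,t}\hat e''_{0,t,l}-e_te_{t+l}\big)=O_p\big(T^{-\delta/2}+h_0^s+n^{1/2}h_0^{2s}\big),
\]
where $h_0\asymp T^{-(1-\delta)/D}$.
\end{proposition}

\begin{proof}
The series $e$ is a bounded linear image of the innovations, so the bound $\Var(e^\top Ae)\le C\|A\|_F^2$ still holds, with $C$ depending on the fourth moment. Expand as in \eqref{decomp} and work on $\cA$. As in the preceding proof, the quadratic term has mean $O(T^{-\infty})$ and variance at most $C\kappa_0=CT^{-\delta}$. The linear term is centred with variance at most $Ch_0^{2s}$. The constant term is at most $Cn^{1/2}h_0^{2s}$ in absolute value.
\end{proof}

\begin{remark}\label{rem:single}
The entries of the normal equations for the local linear estimator of $\phi_i(u)$ in \cite{lili} are $n^{-1/2}$ times weighted sums of this kind, with $n\asymp Th_e$ for bandwidth $h_e$. Take $h_e\asymp T^{-1/5}$ and use the cross-fitted products. When $s>(d+1)/5$, each entry is within $o_p\{(Th_e)^{-1/2}\}$ of its oracle value. The limiting matrix of the equations is nonsingular, so the estimator has its oracle limit distribution.
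\end{remark}

\subsection{Asymptotic results on the reconstructed errors}

The excess covariance $H_{11}$ in Theorem \ref{thm:normal} is small in operator norm, but it need not be small in Frobenius norm. Step 2 removes it.

\begin{lemma}\label{lem:step2}
Under the assumptions of Theorem \ref{thm:normal}, fix regressors for which $\cA$ holds. If Step 2 is applied to $V\sim\cN(\mu,\Gamma+\diag(0,H_{11}))$, then $V^*\approx\cN(\mu,\Gamma)$.
\end{lemma}

\begin{proof}
The coarse part already has the required law. Given $V_0$, the fine part has law $\cN(m,\Gamma_{1|0}+H_{11})$, where
\[
m=\mu_1+\Gamma_{10}\Gamma_{00}^{-1}(V_0-\mu_0),\qquad \Gamma_{1|0}=\Gamma_{11}-\Gamma_{10}\Gamma_{00}^{-1}\Gamma_{01}.
\]
The required conditional law is $\cN(m,\Gamma_{1|0})$, and $cI\le\Gamma_{1|0}\le CI$.

Put $\bar\mu_{\nu l}=\sum_{t\in\cT}\psi_\nu(t)\Sigma_{t,t+l}$. By \eqref{basis} and Lemma \ref{lem:inverse},
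\[
\|\mu-\bar\mu\|^2\lesssim K/T,\qquad \|\bar\mu_1\|^2\le CTk_*^{-2\beta}\le Ck_*.
\]
Also $E\|V_0-\bar\mu_0\|^2\lesssim k_*$. So outside an event of negligible probability we have $\|V_0-\bar\mu_0\|^2\le T^{\delta/2}k_*$, and we assume this. Then $\|m\|\le CT^{\delta/4}k_*^{1/2}$. By \eqref{basis}, for $l\le\ell$,
\[
|\tilde\Sigma_{t,t+l}-\Sigma_{t,t+l}|\le C(k_*/T)^{1/2}\|V_0-\bar\mu_0\|+Ck_*^{-\beta}.
\]
The entries of $\Sigma$ outside the band are $O(T^{-\infty})$. Hence $\tilde\Sigma$ lies between $1-\eta$ and $1+\eta$ times the covariance matrix of $(e_1,\dots,e_T)$, for a negligible $\eta\lesssim T^{\delta/4}k_*T^{-1/2}$.

By \eqref{quadvar}, $\tilde\Gamma$ and $\tilde H$ lie between $(1-\eta)^2$ and $(1+\eta)^2$ times $\Gamma$ and $H$. Schur complements preserve this order. Therefore
\[
\|\tilde\Gamma_{1|0}-\Gamma_{1|0}\|\le C\eta,\qquad \|\tilde H_{11}-H_{11}\|\lesssim\eta\kappa_J.
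\]
Since $\kappa_J=T^{-\delta/2}\lambda$, the matrix $\lambda\tilde\Gamma_{1|0}-\tilde H_{11}$ is positive definite. It depends on $V$ only through $V_0$. Given $V_0$, the vector $V_1^*$ is thus normal with mean $(1+\lambda)^{-1/2}m$ and covariance
\[
\Gamma_{1|0}+\frac{\lambda(\tilde\Gamma_{1|0}-\Gamma_{1|0})-(\tilde H_{11}-H_{11})}{1+\lambda}.
\]
By \eqref{gausstv}, its distance from the required law is
\[
\lesssim\lambda\|m\|+K^{1/2}\lambda\eta\lesssim T^{-\delta/4}+(Kk_*/T)^{1/2},
\]
which is negligible.
\end{proof}

\begin{lemma}\label{lem:step3}
Under (C5), if Step 3 is applied to $V^*\sim\cN(\mu,\Gamma)$, then $\tilde e\approx(e_1,\dots,e_T)$.
\end{lemma}

\begin{proof}
For $t\in\cT$ put $e_t^\circ=e_t-E(e_t\mid e_i,\ i\notin\cT)$. Then $e^\circ\sim\cN(0,\Omega_\cT^{-1})$, where $\Omega_\cT$ is the restriction of $\Omega$ to $\cT\times\cT$. For $1\le t\le T$, Lemma \ref{lem:inverse} gives
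\[
E(e_t-e_t^\circ)^2\le L\sum_{i\notin\cT}\Sigma_{ti}^2=O(T^{-\infty}).
\]
Hence $(e_1^\circ,\dots,e_T^\circ)\approx(e_1,\dots,e_T)$ by \eqref{gausstv}.

Let $\Xi=S^\circ(e^\circ)-S(e)$. The sums defining $S^\circ$ involve at most $3\ell$ more values of $t$ than those defining $S$, so \eqref{basis} gives $E\|\Xi\|^2\lesssim K/T$. The mean of $S^\circ(e^\circ)$ is therefore within a negligible distance of $\mu$. Its covariance satisfies
\[
\|\Cov\{S^\circ(e^\circ)\}-\Gamma\|_F\le2\big(\|\Gamma\|\,E\|\Xi\|^2\big)^{1/2}+E\|\Xi\|^2,
\]
which is negligible. The bound \eqref{sumsq} holds for $S^\circ(e^\circ)$ by the same argument as before. Lemma \ref{lem:clt} and \eqref{gausstv} now give
\begin{equation}\label{oraclenormal}
S^\circ(e^\circ)+T^{-1}\zeta\approx\cN(\mu,\Gamma).
\end{equation}

Let $\bar\Omega$ be the symmetric matrix on $\cT$ with $\bar\Omega_{t,t+l}=\{\Pi_J\omega_l(\cdot/T)\}(t)$ for $0\le l\le\ell$ and zeros outside this band. By \eqref{basis},
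\[
\|\bar\Omega-\Omega_\cT\|_F\le CT^{1/2}K^{-\beta}\le CT^{-\beta\delta}.
\]
So $\bar\Omega$ is positive definite, and $y\sim\cN(0,\bar\Omega^{-1})$ satisfies $y\approx e^\circ$. As $\mathcal V_J$ contains the constants, the density of $y$ is proportional to $\exp\{-\|y\|^2/2+\vartheta^\top S^\circ(y)\}$ for a vector $\vartheta$ with $\|\vartheta\|\le CT^{1/2}$.

Put $V^\circ=S^\circ(y)+T^{-2}\vartheta+T^{-1}\zeta$. The shift $T^{-2}\vartheta$ changes the law of $T^{-1}\zeta$ by at most $\|\vartheta\|/T$ in total variation. So $V^\circ\approx\cN(\mu,\Gamma)$ by \eqref{oraclenormal}. The joint density of $(y,V^\circ)$ at $(y,v)$ is proportional to
\[
\exp(\vartheta^\top v)\exp\Big\{-\frac12\|y\|^2-\frac{T^2}{2}\|v-S^\circ(y)\|^2\Big\}.
\]
Thus \eqref{kernel} is exactly the conditional law of $y$ given $V^\circ$, whatever the value of $\vartheta$. Applied to $V^\circ$, Step 3 returns a vector with the law of $(y_1,\dots,y_T)$, and $(y_1,\dots,y_T)\approx(e_1,\dots,e_T)$. A Markov kernel does not increase total variation distance, so the lemma follows.
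\end{proof}

\begin{theorem}\label{thm:upper}
Let $\beta>1$ and $s>s^*$. For every sufficiently small $\delta>0$ there are $c,C>0$ such that the series $\tilde e$ of Section \ref{sec:proc} satisfies
\[
\TV\big\{(X,\tilde e),(X,e)\big\}\le CT^{-c},
\]
uniformly over all regressors, regression functions and errors satisfying (C1)--(C5). In particular $\Delta_T\to0$.
\end{theorem}

\begin{proof}
Condition on $X$. Steps 2 and 3 are Markov kernels. On $\cA$, Theorem \ref{thm:normal} and Lemmas \ref{lem:step2} and \ref{lem:step3} show that the conditional law of $\tilde e$ is within $C\|b\|+CT^{-c}$ of the law of $e$. Since $e$ is independent of $X$, the distance in the theorem is at most $P(\cA^c)+CE(\|b\|1_\cA)+CT^{-c}$. This is negligible by Lemmas \ref{lem:design} and \ref{lem:bias}.
\end{proof}

\begin{remark}
For every measurable map $\Psi_T$, the laws of $\Psi_T(\tilde e)$ and $\Psi_T(e)$ differ by at most $CT^{-c}$. No regularity of $\Psi_T$ is needed. Hence the level and power of any test, and the coverage of any simultaneous band for $\phi_i(\cdot)$, agree with their oracle values up to $CT^{-c}$. So does the probability that the penalized selector of \cite{lili}, or any other selector, finds the true error structure.
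\end{remark}

\subsection{Asymptotic results at and below the threshold}

We now show that the condition $s>s^*$ cannot be weakened. The obstruction is already present for tvAR(1) errors with a known innovation variance and a known law of the regressors. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lem:test}
Let $B$ be symmetric with $\|B\|_F\asymp1$ and $\|B\|=O(n^{-1/2})$ as $n\to\infty$. Consider the test between $\cN(0,I)$ and $\cN(0,I+B)$ that chooses the larger likelihood. Both of its error probabilities are $\Phi(-\|B\|_F/\sqrt8)+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
In an eigenbasis of $B$, with eigenvalues $b_i$, the log likelihood ratio is
\[
\frac12\sum_i\Big\{\frac{b_i}{1+b_i}y_i^2-\log(1+b_i)\Big\}.
\]
Put $v=\|B\|_F^2/2$, and note that $\sum_i|b_i|^3=O(n^{-1/2})$. Up to errors of this order, the sum has mean $-v/2$ under the first law, mean $v/2$ under the second, and variance $v$ under both. The Berry--Esseen theorem gives the result.
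\end{proof}

\begin{theorem}\label{thm:lower}
Let $\beta>1$ and $0<s\le s^*$, and let the regressors satisfy (C2) and (C3). There are an integer $k=k_T$, a number $N_T$ and functions $\phi_\theta$, $\theta\in\{0,1\}^k$, such that the processes
\[
e_t=\phi_\theta(t/T)e_{t-1}+\epsilon_t,\qquad \epsilon_t\text{ i.i.d. }\cN(0,1),
\]
satisfy (C5) and the following holds. Say that an estimator succeeds if it differs from $\theta$ in at most $N_T$ coordinates. There are numbers $\pi_T$ with $\liminf\pi_T>1/2$, and with $\pi_T\to1$ if $s<s^*$, such that:
\begin{enumerate}[(i)]
\item some estimator based on $e$ succeeds with probability at least $\pi_T-o(1)$ for every $\theta$;
\item every randomized estimator based on $(X,Y)$ succeeds with probability at most $1-\pi_T+o(1)$ for some $\theta$ and some $g$ satisfying (C4).
\end{enumerate}
Consequently $\liminf\Delta_T>0$, and $\Delta_T\to1$ if $s<s^*$.
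\end{theorem}

\begin{proof}
\emph{Choice of scales.} By \eqref{threshold}, $x=1/(4s^*)$ is the solution of
\[
Dx+\tfrac12\min\{x,1/(2\beta+1)\}=1.
\]
If $s=s^*$, take this $x$. If $s<s^*$, take $x$ slightly larger, keeping $Dx<1$ and $4sx<1$. Put $x'=\min\{x,1/(2\beta+1)\}$ and
\[
k=\lceil T^{x'}\rceil,\qquad 1/h=4k\lceil T^{x-x'}\rceil,\qquad n=T/k,\qquad \kappa=1/(Th^D).
\]
Then $\kappa$ and $k^2/T$ are negligible. For a small constant $\alpha>0$ put
\[
\tau=\alpha^2\min(\kappa n^{-1/2},h^{2s}),\qquad \gamma=\tau n^{1/2}.
\]
For fixed $\alpha$,
\begin{equation}\label{gap}
\gamma k^{1/2}\asymp\min\big(T^{Dx+x'/2-1},\,T^{1/2-2sx}\big).
\end{equation}
This is of order one if $s=s^*$, and it tends to infinity if $s<s^*$. In both cases $n^{-1/2}=o(\gamma)$. Until $\alpha$ is fixed below, $c$ and $C$ do not depend on it.

\emph{The family and the prior.} Divide $(0,1]$ into $k$ equal bins. Let $\chi$ be smooth with $0\le\chi\le1$, supported in $[1/8,7/8]$ and equal to one on $[1/5,4/5]$. Put
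\[
\phi_\theta(u)=-\frac12+\alpha n^{-1/2}\sum_{i=1}^k\theta_i\chi(ku-i+1).
\]
Then $-1/2\le\phi_\theta\le-1/4$ and $\|\phi_\theta+1/2\|_{C^\beta}\le C\alpha$. It follows that $\frac49I\le\Sigma\le4I$. The only nonzero diagonals of $\Omega$ are given by $\omega_0(u)=1+\phi_\theta(u+1/T)^2$ and $\omega_1(u)=-\phi_\theta(u+1/T)$. So (C5) holds for small $\alpha$.

Tile the product of the middle half of each bin with $[0,1]^d$ by cubes $Q$ of side $h$. Fix a nonzero smooth function with values in $[0,1]$ and support inside the open unit cube, and let $\Psi_Q$ be its rescaling to $Q$. Draw $\theta$ uniformly, draw independent uniform signs $\sigma_Q$, and set
\[
g=\tau^{1/2}\sum_{i:\,\theta_i=0}\ \sum_{Q\text{ in bin }i}\sigma_Q\Psi_Q.
\]
Since $\tau^{1/2}\le\alpha h^s$, (C4) holds for small $\alpha$.

Write $\Psi_Q$ also for the vector $(\Psi_Q(z_t))_t$. By (C3) and \eqref{bernstein}, with probability tending to one,
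\begin{equation}\label{bumps}
c/\kappa\le\|\Psi_Q\|^2\le C/\kappa\quad\text{for all }Q.
\end{equation}
We condition on regressors for which this holds.

\emph{Reduction to independent Gaussian bins.} Let $\mathcal I$ be the set of times outside the first sixteenth of their bin. The likelihood ratio of $(\phi_\theta,g)$ against $(\phi,g)\equiv(-1/2,0)$ is a product of ratios of transition densities, and it involves only $(Y_t)_{t\in\mathcal I}$. These observations are therefore sufficient. The same is true if the error recursion is restarted from zero at the beginning of each bin. Restarting changes the covariances on $\mathcal I$ by $O(2^{-n/16})$. By \eqref{gausstv} we may thus prove (i) and (ii) for the restarted errors, which are independent between bins.

Next we replace the signs $\sigma_Q$ by standard normal variables. Let $\xi\sim\cN(0,1)$ and $0\le\rho\le1/2$, and let $\sigma$ be an independent uniform sign or standard normal variable. The density of $\rho^{1/2}\sigma+\xi$ relative to $\cN(0,1)$ is
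\[
\sum_{m\ge0}\rho^{m/2}E(\sigma^m)\mathrm{He}_m/m!,
\]
where the $\mathrm{He}_m$ are the Hermite polynomials. The two choices of $\sigma$ have the same first three moments, and their $m$th moments differ by at most $(m!)^{1/2}$. So the squared $L^2$ distance between the two relative densities is at most $\sum_{m\ge4}\rho^m\le2\rho^4$. The relative density for the sign is at least $e^{-\rho/2}$. Hence the chi-squared divergence from that law, and with it the relative entropy, is at most $C\rho^4$.

The restarted errors are the sum of white noise of variance $1/4$ and an independent Gaussian vector. The vectors $\Psi_Q$ are orthogonal. Apply the last bound along each $\Psi_Q$, with $\rho=4\tau\|\Psi_Q\|^2\le Cn^{-1/2}$, and then add the independent vector. The total relative entropy is at most $Ch^{-D}n^{-2}\le Ck^2/T$. So the replacement has a negligible effect.

The pairs formed by $\theta_i$ and the observations in bin $i$ are now independent. Fix a bin. Let $\Sigma^0,\Sigma^1$ be the covariance matrices of its errors for $\theta_i=0,1$, and let $\Omega^0,\Omega^1$ be their inverses. With the errors, one has to distinguish $\cN(0,\Sigma^0)$ from $\cN(0,\Sigma^1)$. With the data, one has to distinguish $\cN(0,\Sigma^0+\tau G)$ from $\cN(0,\Sigma^1)$, where $G=\sum_Q\Psi_Q\Psi_Q^\top$. The bin contains $\kappa n/2$ cubes, so \eqref{bumps} gives
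\[
\tr G\asymp n,\qquad \|G\|\le C/\kappa,\qquad \|G\|_F^2\le Cn/\kappa.
\]

\emph{The loss in one bin.} Put
\[
B=(\Omega^1)^{1/2}(\Sigma^0-\Sigma^1)(\Omega^1)^{1/2},\qquad B'=B+\tau(\Omega^1)^{1/2}G(\Omega^1)^{1/2},
\]
and $M=\Omega^0-\Omega^1$. The matrix $M$ is tridiagonal, with $\|M\|\le C\alpha n^{-1/2}$ and $\|M\|_F\asymp\alpha$. The same bounds hold for $B$. They also hold for $B'$, because $\tau\|G\|\le C\alpha^2n^{-1/2}$ and $\tau\|G\|_F\le C\alpha^2\kappa^{1/2}$.

Let $\phi_t^0,\phi_t^1$ be the two values of the coefficient at time $t$. For $f=\Psi_Q$, whose entries are nonnegative,
\[
f^\top Mf=\sum_t(\phi_t^1-\phi_t^0)f_{t-1}\big\{2f_t-(\phi_t^0+\phi_t^1)f_{t-1}\big\}\ge\tfrac34\alpha n^{-1/2}\|f\|^2.
\]
Hence $\tr(MG)\ge c\alpha n^{1/2}$. Also $\Omega^1(\Sigma^1-\Sigma^0)\Omega^1=M-M\Sigma^0M$ and $\tr(M\Sigma^0MG)\le C\alpha^2$. It follows that
\begin{align*}
\|B'\|_F^2-\|B\|_F^2&\le-2\tau\tr\{(M-M\Sigma^0M)G\}+C\tau^2\|G\|_F^2\\
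&\le-c\alpha\gamma+C\alpha^2\gamma.
\end{align*}
Fix $\alpha$ so small that the right side is at most $-c\alpha\gamma/2$. For bin $i$ put $p_i=\Phi(-\|B\|_F/\sqrt8)$ and $p_i'=\Phi(-\|B'\|_F/\sqrt8)$. These numbers are bounded away from zero and one, $p_i$ does not depend on $X$, and
\[
p_i'\ge p_i+c_0\gamma
\]
for a constant $c_0>0$. By Lemma \ref{lem:test}, the likelihood ratio test in bin $i$ errs with probability $p_i+o(\gamma)$ when it uses the errors and $p_i'+o(\gamma)$ when it uses the data. This holds under either value of $\theta_i$, uniformly in $i$.

\emph{Adding up the bins.} Put
\[
N_T=\sum_ip_i+c_0\gamma k/2,\qquad \pi_T=\Phi(c_0\gamma k^{1/2}/2).
\]
By \eqref{gap}, $\pi_T$ behaves as stated. With the errors, the number of mistakes made by the $k$ tests is a sum of independent Bernoulli variables. Its mean is at most $N_T-c_0\gamma k/4$, and its variance lies between $ck$ and $k/4$. The Berry--Esseen theorem gives (i).

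With the data, the coordinates of $\theta$ are independent under the posterior. The likelihood ratio test minimizes the posterior error probability of each coordinate. So the number of mistakes of any estimator is stochastically at least that of the $k$ tests. The latter is a sum of independent Bernoulli variables with mean at least $N_T+c_0\gamma k/4$ and variance between $ck$ and $k/4$. The success probability, averaged over the prior and over $X$, is therefore at most $1-\pi_T+o(1)$. The prior does not depend on $X$, so (ii) follows.

Finally, apply the estimator of (i) to any series $\tilde e$ computed from $(X,Y)$. Comparing (i) with (ii) gives $\Delta_T\ge2\pi_T-1-o(1)$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{threshold}.

\begin{remark}
Suppose that $(d+1)/4<s<s^*$. By Proposition \ref{prop:single} with $n=T$, every single weighted autocovariance can be computed with its oracle limit distribution. Nevertheless $\Delta_T\to1$. Oracle results for such statistics, taken one at a time, therefore do not imply that the data are as informative as the errors.
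\end{remark}

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates \eqref{threshold} for twice differentiable error coefficients. The entries are exact, and no simulation is involved.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccccc}
\toprule
$d$&0&1&2&3&4&5&6&7\\
\midrule
$s^*$&$5/18$&$5/9$&$5/6$&$10/9$&$11/8$&$13/8$&$15/8$&$17/8$\\
\bottomrule
\end{tabular}
\caption{The threshold $s^*$ for $\beta=2$}\label{tab}
\end{table}

\begin{example}
Take $s=\beta=2$, which is the smoothness assumed in \cite{lili}. Then $\Delta_T\to0$ for $d\le6$ and $\Delta_T\to1$ for $d\ge7$. For $d=7$ and $d=8$, the estimator of Remark \ref{rem:single} still has its oracle limit distribution at each point.
\end{example}

\begin{example}
Let $g$ be only Lipschitz continuous. For every $\beta>1$, we have $\Delta_T\to0$ if and only if $d\le2$.
\end{example}

\begin{example}
Stationary, causal and invertible Gaussian ARMA errors satisfy (C5) for every $\beta$. Taking $\beta$ large shows that they can be reconstructed whenever $s>(d+1)/4$. In a pure trend model this means $s>1/4$, and the orders need not be known.
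\end{example}

\section{Conclusion}\label{sec:conc}

For time-varying nonparametric regression with locally stationary regressors and Gaussian tvAR or tvARMA errors, we have found the exact condition under which the unknown regression function costs no information about the error structure. Above the threshold $s^*$, one reconstruction gives the oracle property to all procedures at once. At the threshold and below it, no method can do so.

The reconstruction theorem assumes Gaussian errors that are independent of the regressors, and coefficient smoothness $\beta>1$. For other innovations we have proved only Proposition \ref{prop:single}, and the threshold for $\beta\le1$ remains open. Step 3 is an explicit Markov kernel, but we have not studied the cost of sampling from it.

\end{document}
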